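# The Dirichlet problem under a bound on one value of the potential: the optimal order in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Omega\subset\mathbf R^n$ be a bounded domain with smooth boundary, let $p>1$, and let $\lambda(\Omega)$ be the first Dirichlet eigenvalue of the $p$-Laplacian. Let $f\ge0$ be continuous and $F(t)=\int_0^tf$. We prove that the single inequality
$$pF(\rho)<c_{n,p}\,\lambda(\Omega)\,\rho^p$$
gives a solution of $-\Delta_pu=f(u)$, $u|_{\partial\Omega}=0$, with $0\le u<\rho$. The constant does not depend on $\Omega$ or $f$, and its best possible order is $n^{1-p}$. For $p\ge2$, the best constant is asymptotic to $p^{2p}(p-1)^{1-p}n^{1-p}$ as $n\to\infty$; for the Laplacian this is $16/n$. The same constant gives a lower-limit version of Hammerstein's nonresonance theorem in every such domain, for continuous nonlinearities of any sign and growth, and it is optimal there in the same sense.

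**Key words:** $p$-Laplacian; nonresonance; first eigenvalue; global minimum; Pohozaev inequality; high dimension.

**2020 Mathematics Subject Classification:** 35J92; 35J20; 35B45; 35P15.

&nbsp;

Throughout, $p>1$, $p'=p/(p-1)$, and $\Omega$ is a bounded domain of $\mathbf R^n$ with smooth boundary. We write $|A|$ for Lebesgue measure, $B_r(x)$ for open balls, and $B_r=B_r(0)$. For a bounded open set $G$, let
$$\lambda(G)=\inf_{v\in W^{1,p}_0(G)\setminus\{0\}}\frac{\int|\nabla v|^p\,dx}{\int|v|^p\,dx},\qquad \lambda(\emptyset)=+\infty .$$
With a continuous function $f$ we associate the potential $F(t)=\int_0^tf$, the energy
$$J(v)=\int\Big(\frac1p|\nabla v|^p-F(v)\Big)dx$$
and the problem
$$-\Delta_pu=f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{$P_f$}$$
Solutions are understood in the weak sense. Finally, put
$$\kappa_p=p^{p+1}(p')^{p-1}=\frac{p^{2p}}{(p-1)^{p-1}},$$
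so that $\kappa_2=16$. Our main result reads as follows.

**THEOREM 1.** – *For each $p>1$ there are positive numbers $c_{n,p}$ $(n\ge1)$ with*
$$\inf_{n\ge1}n^{p-1}c_{n,p}>0\tag{1}$$
*and, when $p\ge2$,*
$$\lim_{n\to\infty}n^{p-1}c_{n,p}=\kappa_p,\tag{2}$$
*which have the following property. For every $\Omega\subset\mathbf R^n$, every $\rho>0$ and every continuous $f:[0,\rho]\to[0,+\infty[$ such that*
$$pF(\rho)<c_{n,p}\,\lambda(\Omega)\,\rho^p,\tag{3}$$
*problem $(P_f)$ has a solution $u\in C^1(\overline\Omega)$ with $0\le u<\rho$. This solution minimizes $J$ over $\{v\in W_0^{1,p}(\Omega):0\le v\le\rho\}$.*

*For all $n\ge1$ and $p>1$, no number larger than $\kappa_pn^{1-p}$ has this property.*

The question comes from Ricceri's paper [14]. Using his formula for the infimum of an integral functional over a sub-level set, he proved the following ([14], Theorem 8, with $\nu=1$).

**THEOREM A.** – *Let $f:\mathbf R\to[0,+\infty[$ be continuous and of subcritical growth. Suppose that*

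$(a_1)$ *$F(t)/t^p\to+\infty$ as $t\to0^+$;*

$(a_2)$ *$\delta=\limsup_{t\to+\infty}F(t)/t^p$ is finite;*

$(a_3)$ *$\delta t^p-F(t)$ does not attain its infimum on $[0,+\infty[$;*

$(a_4)$ *$f(t)/t^{p-1}$ takes each value larger than $p\delta$ at most twice in $]0,+\infty[$.*

*If $pF(\rho)<\lambda(\Omega)\rho^p$ for some $\rho>0$, then $(P_f)$ has a positive solution with $\int_\Omega|\nabla u|^pdx<\lambda(\Omega)\rho^p|\Omega|$.*

Theorem 1 says what is left of this criterion when nothing is known about the shape or growth of $f$. The first eigenvalue still governs solvability, at the price of a factor of order $n^{1-p}$. For $p>n$, criteria involving one value of $F$ also follow from the variational principle of [13], but their constants depend on $|\Omega|$ and on the embedding into $L^\infty(\Omega)$.

The same question arises in nonresonance theory. For $p=2$, and under a growth restriction, Hammerstein's condition $\limsup_{|t|\to\infty}2F(t)/t^2<\lambda(\Omega)$ gives solvability for every bounded forcing term [8]. When $n=1$, lower limits are enough [5]. For $n\ge2$, lower limits were treated by Fonda, Gossez and Zanolin [6], and for general $p$ in [4] and [1]. In those papers $\lambda(\Omega)$ is replaced by the first eigenvalue of an interval at least as long as the width of $\Omega$. Theorem 3 below gives a criterion in terms of $\lambda(\Omega)$ itself.

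Condition (3) puts no bound on $\sup f$, so a comparison with the torsion function is not available. We shall deduce Theorem 1 from an estimate for global minima which involves only $\int f$.

Let $u:\mathbf R^n\to[0,+\infty[$ be Lipschitz and let $f:[0,+\infty[\to[0,+\infty[$ be continuous, both with compact support. A *competitor* for $u$ is a Lipschitz function $v\ge0$ which vanishes wherever $u$ does. We call $(u,f)$ a *minimal pair* if $J(u)\le J(v)$ for all competitors. We call it a *normalized pair* if, in addition,
$$\lambda(\{u>0\})\ge\Big(\frac np\Big)^p,\qquad\int_0^\infty f\le n .$$

**THEOREM 2.** – *Let $M_n$ be the supremum of $\max u$ over all normalized pairs in $\mathbf R^n$. Then $\sup_nM_n<+\infty$ for every $p>1$. If $p\ge2$, then*
$$\limsup_{n\to\infty}M_n\le(p')^{-1/p'}.$$

We use three elementary properties of a minimal pair $(u,f)$.

(i) The equation $-\Delta_pu=f(u)$ holds in $\{u>0\}$. Moreover, if a competitor $v$ equals $u$ outside a measurable set $A$, then
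$$\int_A|\nabla u|^p\,dx\le\int_A\big(|\nabla v|^p+pF(u)\big)dx.\tag{4}$$

(ii) For $t\ge0$, the pair $((u-t)^+,f(t+\cdot))$ is minimal. To see this, compare $u$ with $\min\{u,t\}+v$, where $v$ is a competitor for $(u-t)^+$.

(iii) Minimality is preserved by translations. For $a,b>0$, the function $au(x/b)$ is minimal for the potential $(a/b)^pF(t/a)$. This scaling multiplies $\lambda(\{u>0\})$ by $b^{-p}$ and $\int f$ by $(a/b)^p$.

From now on, $R=8p^2$, and $c,C,C_1,C_2$ denote positive constants depending only on $p$. Any further dependence is shown by a subscript.

The first proposition follows the idea of Giaquinta and Giusti [7] of running De Giorgi's method from minimality alone. The weight and the iteration are chosen so as to keep track of $n$.

**PROPOSITION 1.** – *If $(u,f)$ is normalized, then for all $x_0\in\mathbf R^n$ and $t>0$,*
$$\frac1{|B_R|}\int_{B_R(x_0)\cap\{u>t\}}(1+|\nabla u|^p)\,dx\le Cn^2e^{-cnt^{p'}}.$$

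PROOF. Let $\alpha=n/R$ and consider the probability density
$$\omega(x)=\frac{\alpha^ne^{-\alpha|x-x_0|}}{n!\,|B_1|}.$$
Since $n!\le en(n/e)^n$, we have $\omega\ge(en|B_R|)^{-1}$ on $B_R(x_0)$. It is therefore enough to prove
$$\int_{\{u>t\}}(1+|\nabla u|^p)\,\omega\,dx\le Cne^{-cnt^{p'}}.\tag{5}$$
Put
$$Q(t)=\int_{\{u>t\}}\omega\,dx,\qquad Y(t)=\int(F(u)-F(t))^+\omega\,dx=\int_t^\infty f(\tau)Q(\tau)\,d\tau .$$
The function $Y$ is non-increasing and $Y(0)\le n$.

Fix $t\ge0$, set $z=(u-t)^+$, and let $\|\cdot\|$ be the norm of $L^p(\omega\,dx)$. The Poincaré inequality for $z\omega^{1/p}$ gives $(n-\alpha)\|z\|\le p\|\nabla z\|$. Hence
$$\|z\|\le\frac{2p}n\|\nabla z\|,\qquad\alpha\|z\|\le\frac1{4p}\|\nabla z\| .$$
For $a>0$, apply (4) to the pair in (ii), with the competitor $z\min\{1,a/\omega\}$:
$$\int_{\{\omega>a\}}|\nabla z|^p\,dx\le\int_{\{\omega>a\}}\Big[\Big(\frac a\omega\Big)^p(|\nabla z|+\alpha z)^p+p(F(u)-F(t))^+\Big]dx .$$
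Integrating over $a\in\,]0,+\infty[$, we obtain
$$\|\nabla z\|^p\le\frac{(\|\nabla z\|+\alpha\|z\|)^p}{p+1}+pY(t)\le\frac34\|\nabla z\|^p+pY(t).$$
Together with Chebyshev's inequality, this gives, for $\tau>t$,
$$\int_{\{u>t\}}|\nabla u|^p\omega\,dx\le4pY(t),\qquad Q(\tau)\le\frac{C_1Y(t)}{n^p(\tau-t)^p}.\tag{6}$$

Let $T,\ell>0$ and suppose $Y(T+\ell)>0$. By (6) and Fubini's theorem,
$$\frac1T\int_0^T\frac{Y(t+\ell)}{Y(t)}\,dt\le\frac{C_1}{n^pT}\int_0^T\!\int_{t+\ell}^\infty\frac{f(\tau)}{(\tau-t)^p}\,d\tau\,dt\le\frac{C_1}{(p-1)T(n\ell)^{p-1}} .$$
Choose $\ell=C_2n^{-1}T^{-1/(p-1)}$, with $C_2$ such that the last quantity equals $1/e$. Jensen's inequality yields
$$-T\ge\int_0^T\log\frac{Y(t+\ell)}{Y(t)}\,dt=\int_T^{T+\ell}\log Y-\int_0^\ell\log Y\ge\ell\log\frac{Y(T+\ell)}{Y(0)} .$$
Thus $Y(T+\ell)\le n\exp(-nT^{p'}/C_2)$. This is also true when $Y(T+\ell)=0$.

If $nT^{p'}\ge C_2$, then $\ell\le T$ and $nT\ge C_2^{1/p'}$. In this case (6), with $t=2T$ and $\tau=3T$, gives (5) at the level $3T$. If $nT^{p'}<C_2$, then (5) holds at that level because its left-hand side never exceeds $1+4pn$. △

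The next statement is due in substance to Lieb [9]. We reproduce his argument.

**PROPOSITION 2.** – *Let $G$ be bounded and open, $r>0$ and $0<\vartheta<1$. If $|G\cap B_r(x)|\le\vartheta|B_r|$ for all $x$, then*
$$\lambda(G)^{1/p}\ge(\vartheta^{-1/n}-1)\frac n{pr}.$$

PROOF. Take $\phi\in C_c^\infty(B_r)$ with $\|\phi\|_p=1$. Then $n=-\int x\cdot\nabla|\phi|^p\,dx\le pr\|\nabla\phi\|_p$, so
$$\lambda(B_r)\ge\Big(\frac n{pr}\Big)^p.\tag{7}$$
Let $v\in C_c^\infty(G)$ and $\phi_x=\phi(\cdot-x)$. The Faber–Krahn inequality in $G\cap B_r(x)$ gives
$$\vartheta^{-1/n}\lambda(B_r)^{1/p}\|v\phi_x\|_p\le\|\phi_x\nabla v\|_p+\|v\nabla\phi_x\|_p .$$
Taking $L^p$-norms with respect to $x$, we get
$$\vartheta^{-1/n}\lambda(B_r)^{1/p}\|v\|_p\le\|\nabla v\|_p+\|v\|_p\|\nabla\phi\|_p .$$
Now take the infimum over $\phi$ and use (7). △

*Proof of the first assertion of Theorem 2.* Choose $t_*$, depending only on $p$, so large that the bound of Proposition 1 at $t=t_*$ is at most $(1+2R)^{-n}$ for all $n$. For a normalized pair, Proposition 2 then gives
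$$\lambda(\{u>t_*\})\ge(2n/p)^p.$$
By (ii) and (iii), the function $2(u(x/2)-t_*)^+$ again belongs to a normalized pair. By induction,
$$\lambda\big(\{u>(2-2^{1-k})t_*\}\big)\ge(2^kn/p)^p\qquad(k\ge1).$$
Hence the open set $\{u>2t_*\}$ is empty. △

For the second assertion, we assume until the end of its proof that $2\le p<n$ and that $(u,f)$ is normalized. Put $M=\max\{1,\sup_nM_n\}$. Fix $\varepsilon\in\,]0,1/4[$ and $r_0\in\,]R/2,R[$, and let $s_0=-\log r_0$.

Let $S$ be the unit sphere, with its uniform probability measure $\sigma$. Through $x=e^{-s}\xi$ we identify $B_{r_0}\setminus\{0\}$ with the cylinder $Z=\,]s_0,+\infty[\,\times S$. Integrals over $Z$ and its subsets are taken with respect to
$$ds\,d\sigma=\frac{dx}{n|B_1|\,|x|^n},$$
unless $dx$ is written. The gradient on $Z$ is denoted by $D$, so that $|Dv|=|x|\,|\nabla v|$. Define
$$W=\max\{u,\varepsilon\},\qquad w(s,\xi)=\max_{s_0\le s'\le s}W(s',\xi),\qquad g=W(s_0,\cdot),$$
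and let $E\subset Z$ be the set where $u=w$. The function $w$ is Lipschitz on $Z$ and takes values in $[\varepsilon,M]$. It satisfies $w_s\ge0$ a.e., and $w_s=0$ a.e. outside $E$.

The key fact is that this running maximum satisfies an inequality of Pohozaev type, although $\{u>0\}$ need not be star-shaped.

**PROPOSITION 3.** – *Let $\theta\in C^1([\varepsilon,M])$ be positive and non-decreasing. Let $\chi\in C^1([s_0,+\infty[)$ be positive and non-increasing, with $\chi'$ bounded and $\chi(s_0)=1$. Then*
$$\int_Z\theta(w)\Big[\big((n-p)\chi+\chi'\big)|Dw|^{p-2}w_s^2-\frac{\chi'}p|Dw|^p\Big]\le\int_Ze^{-ps}\chi\,\theta(w)f(w)w_s+e_0,$$
*where $e_0=\frac1p\int_S\theta(g)|\nabla_Sg|^p\,d\sigma$.*

PROOF. Extend $W$ by $W=g$ for $s<s_0$. Let $\Theta$ be a primitive of $\theta$. For $0<h<1$, and omitting the variable $\xi$, set
$$w_h(s)=\max_{k=0,1,\dots}W(s-kh),\qquad v_h(s)=w_h(s-h),\qquad\psi_h=\Theta(w_h)-\Theta(v_h).$$
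The functions $w_h$ are equi-Lipschitz and tend uniformly to $w$ as $h\to0$. Also, $w_h=\max\{W,v_h\}$. So $\psi_h$ vanishes for $s\le s_0$ and wherever $u\le\varepsilon$, and
$$0\le\psi_h\le\theta(M)\big(W(s)-W(s-h)\big)^+ .$$
Since $u$ is Lipschitz, both $|DW|$ and $\psi_h/h$ are $O(e^{-s})$, uniformly in $h$.

Test the equation in (i) with $e^{(n-p)s}\chi\psi_h$ multiplied by a cut-off for large $s$. The decay just noted allows us to remove the cut-off, and we find
$$\int_Z\chi|DW|^{p-2}DW\cdot D\psi_h+\int_Z\big((n-p)\chi+\chi'\big)|DW|^{p-2}W_s\psi_h=\int_Ze^{-ps}\chi f(W)\psi_h.\tag{8}$$

On $\{W>v_h\}$ we have $w_h=W$ and $\theta(v_h)\le\theta(w_h)$. There, Young's inequality gives
$$|DW|^{p-2}DW\cdot D\psi_h\ge\frac1p\theta(w_h)|Dw_h|^p-\frac1p\theta(v_h)|Dv_h|^p .$$
On the complement, $w_h=v_h$ and both sides vanish a.e.

Put $e_h(s)=\frac1p\int_S\theta(w_h)|Dw_h|^pd\sigma$, which equals $e_0$ for $s<s_0$. For large $T$,
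$$\int_{s_0}^T\chi(s)\big(e_h(s)-e_h(s-h)\big)ds\ge\int_{s_0}^{T-h}\big(\chi(s)-\chi(s+h)\big)e_h(s)\,ds-he_0 .$$
Letting $T\to+\infty$, we see that the first integral in (8), divided by $h$, is at least
$$\int_{s_0}^\infty\frac{\chi(s)-\chi(s+h)}h\,e_h(s)\,ds-e_0 .$$
The integrand is non-negative. By weak lower semicontinuity on bounded parts of $Z$, the lower limit of this expression as $h\to0$ is at least
$$-\frac1p\int_Z\chi'\theta(w)|Dw|^p-e_0.$$

For the other two integrals, we claim that $\psi_h/h\to\theta(w)w_s$ a.e. At a point where $W<w$, we have $w_s=0$, and $\psi_h=0$ for small $h$. At almost every point where $W=w$, both functions are differentiable and $DW=Dw$. At such a point the claim follows from
$$w_h(s)=w(s),\qquad W(s-h)\le v_h(s)\le w(s-h).$$
Dividing (8) by $h$ and using dominated convergence, we obtain the assertion. △

Outside the unit ball, the lower bound on $\lambda(\{u>0\})$ forces $E$ to be thin. We show this by a variational form of Moser's logarithmic estimate.

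**PROPOSITION 4.** – *For each $\eta>0$ there are $C_{\varepsilon,\eta}$ and $n_0=n_0(p,\varepsilon,\eta)$ with the following property. If $n\ge n_0$, and $\Phi\ge0$ is Lipschitz on $\overline Z$ and vanishes for $s=s_0$ and for $s\ge-\varepsilon$, then*
$$\int_E\Phi^p\le\eta\int_Z\Phi^p+\frac{C_{\varepsilon,\eta}}{n^p}\int_Z\big(|D\Phi|^p+\Phi^p|Dw|^p\big).$$

PROOF. We work in the annulus $e^\varepsilon<|x|<r_0$. Given $L\ge1$, put
$$\varphi=|x|^{-n/p}\Phi,\qquad z=w-u+\varepsilon e^{-L},\qquad\psi=\frac1L\log^+\frac\varepsilon z .$$
Then $0\le\psi\le1$, $\psi=1$ on $E$, and $\psi=0$ where $u=0$.

For $a>0$, let $m_a=\min\{a\varphi,\varepsilon\}$ and $A_a=\{z<m_a\}$. The function $u-(m_a-z)^+$, extended by $u$ outside the annulus, is a competitor. Indeed, it equals $w+\varepsilon e^{-L}-m_a>0$ on $A_a$, equals $u$ elsewhere, and never exceeds $u$. By (4),
$$\int_{A_a}|\nabla u|^pdx\le\int_{A_a}\Big(2^p|\nabla w|^p+2^pa^p|\nabla\varphi|^p\,\mathbf 1_{\{a\varphi<\varepsilon\}}+pn\Big)dx .$$
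Multiply by $pa^{-p-1}$ and integrate over $a>0$. A point lies in $A_a$ exactly when $z<\varepsilon$, $\varphi>0$ and $a>z/\varphi$. Since $\log(\varepsilon/z)\le L$, we get
$$\int_{\{z<\varepsilon\}}\frac{|\nabla u|^p}{z^p}\varphi^pdx\le CL\int|\nabla\varphi|^pdx+C\int\frac{|\nabla w|^p+n}{z^p}\varphi^pdx .$$
As $z\ge\varepsilon e^{-L}$, it follows that
$$\int|\nabla\psi|^p\varphi^pdx\le CL^{1-p}\int|\nabla\varphi|^pdx+C_{\varepsilon,L}\int(|\nabla w|^p+n)\varphi^pdx.\tag{9}$$

The function $\psi\varphi$, extended by zero, belongs to $W_0^{1,p}(\{u>0\})$. Hence, in $L^p(dx)$,
$$\frac np\|\psi\varphi\|_p\le\|\psi\nabla\varphi\|_p+\|\varphi\nabla\psi\|_p .$$
In the annulus we also have $|\nabla w|\le|Dw|$ and
$$|\nabla\varphi|\le|x|^{-n/p}\Big(\frac npe^{-\varepsilon}\Phi+|D\Phi|\Big).$$
Combining these inequalities with (9), and passing to the norm $\|\cdot\|$ of $L^p(Z)$, we obtain
$$\frac{1-e^{-\varepsilon}}p\|\psi\Phi\|\le\big(CL^{-1/p'}+C_{\varepsilon,L}n^{-1/p'}\big)\|\Phi\|+\frac{C_{\varepsilon,L}}n\big(\|D\Phi\|+\|\Phi Dw\|\big).$$
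It remains to choose first $L$ and then $n_0$ large. △

*Proof of the second assertion of Theorem 2.* Put
$$K=\gamma n,\qquad N=(1-2\varepsilon)n .$$
The number $\gamma\in\,]0,1[$ will be chosen small, depending only on $p$ and $\varepsilon$. Then $n$ is taken large, again depending only on $p$ and $\varepsilon$. In particular, $K\ge1/\varepsilon$.

*Step 1: the weight $\theta$.* We adapt $\theta$ to the oscillations of $f$ by solving backwards
$$\frac{p-1}K(y^p)'=y^{p-1}-\varepsilon^{p-1}-\frac fN,\qquad y(M)=\varepsilon .$$
Since $f\ge0$, comparison with the constant $\varepsilon$ gives $y\ge\varepsilon$ to the left of $M$. The right-hand side is sublinear in $y^p$, so $y$ exists on all of $[\varepsilon,M]$. Integrating the equation from any point up to $M$, we find
$$\int_\varepsilon^My^{p-1}\le\Lambda_\varepsilon:=\frac1{1-2\varepsilon}+M\varepsilon^{p-1},\qquad y^p\le CK .$$
On $[\varepsilon,M]$ define
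$$\tau(t)=\int_\varepsilon^t\frac1y,\qquad\theta=e^{K\tau},\qquad H=\theta y^p,\qquad U(t)=y(\varepsilon)+K\int_\varepsilon^t\theta^{1/p}.$$
By Hölder's inequality,
$$t-\varepsilon\le\Lambda_\varepsilon^{1/p}\,\tau(t)^{1/p'}.\tag{10}$$
The differential equation gives
$$0\le\frac{\theta f}N\le p\theta y^{p-1}-\frac{p-1}KH' .\tag{11}$$
In particular, $(H^{1/p})'\le K\theta^{1/p}$. Since $\theta$ is increasing and $\theta(\varepsilon)=1$, we conclude that
$$\varepsilon^p\theta\le H\le CK\theta,\qquad H\le U^p\le CK^p\theta.\tag{12}$$

By Proposition 1 with $t=\varepsilon$, we can choose $r_0\in\,]R/2,R[$ so that
$$\int_{\{g>\varepsilon\}}(1+|\nabla_Sg|^p)\,d\sigma\le Cn^2e^{-cn\varepsilon^{p'}} .$$
We have $\theta\le e^{\gamma nM/\varepsilon}$. So, for $\gamma$ small and $n$ large,
$$\int_S\theta(g)(1+|\nabla_Sg|^p)\,d\sigma\le2.\tag{13}$$

*Step 2: the weight $\chi$.* Let $\beta(s)$ be the continuous function which vanishes outside $]s_0,-\varepsilon[$, equals $1$ on $[s_0+\varepsilon,-2\varepsilon]$, and is affine on the two remaining intervals. Define $\zeta,\chi,\mu$ by
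$$\zeta'=e^{-p's}(1-\beta^p+\varepsilon),\quad\zeta(s_0)=0,\qquad\chi=e^{-K\zeta},\qquad\mu=e^{-ps}\chi .$$
Then $0<\zeta'\le2R^{p'}$, $\zeta'\ge\varepsilon$ on $[s_0,0]$, and
$$\zeta\le\zeta_\varepsilon:=\frac1{p'}+4R^{p'}\varepsilon.\tag{14}$$
For $\gamma$ small and $n$ large, we have $(n-p)\chi+\chi'\ge(N+\varepsilon n)\chi$.

*Step 3: the main inequality.* In integrals over $Z$, the functions $\theta,f,y,H,U$ are evaluated at $w$. Let $Z_0=\,]s_0,0[\,\times S$ and
$$I_0=\int_{Z_0}\chi U^p,\qquad I_1=\int_Z\chi\theta w_s^p,\qquad I_2=\int_{Z_0}\chi\theta|Dw|^p .$$
All three are finite. Since $p\ge2$, we have $|Dw|^{p-2}w_s^2\ge w_s^p$. So Proposition 3 and (13) give
$$\varepsilon nI_1+\frac{\varepsilon K}pI_2+\int_Z\big(N\chi\theta w_s^p-\mu\theta fw_s\big)\le1.\tag{15}$$

Because $w_s=0$ a.e. outside $E$, Young's inequality yields
$$py^{p-1}w_s\le e^{ps}w_s^p+(p-1)e^{-p's}y^p\,\mathbf 1_E .$$
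Use this together with (11) and the identity $-\mu'=(K\zeta'+p)\mu$. We obtain, a.e. in $Z$,
$$N\chi\theta w_s^p-\mu\theta fw_s\ge\frac{N(p-1)}K\big[(\mu H)_s+p\mu H\big]+N(p-1)\mu H\big(\zeta'-e^{-p's}\mathbf 1_E\big).$$
Here $\zeta'-e^{-p's}\mathbf 1_E\ge-R^{p'}\beta^p\mathbf 1_E$ and $Np(p-1)/K\ge1$. Moreover, by (12) and (13),
$$\int_Z(\mu H)_s=-r_0^p\int_SH(g)\,d\sigma\ge-CK .$$
Set $\Phi=\beta\chi^{1/p}U(w)$. Since $H\le U^p$ and $\mu\le R^p\chi$, inequality (15) implies
$$\varepsilon nI_1+\frac{\varepsilon K}pI_2+\int_Z\mu H\le Cn+Cn\int_E\Phi^p.\tag{16}$$

*Step 4: absorption of the last term.* We have $|\beta'|\le K$, $|\chi'|\le CK\chi$ and $U'=K\theta^{1/p}$. With (12), this gives
$$\int_Z\big(|D\Phi|^p+\Phi^p|Dw|^p\big)\le CK^p(I_0+I_2).$$
Hence, by Proposition 4,
$$\int_E\Phi^p\le\eta I_0+C_{\varepsilon,\eta}\gamma^p(I_0+I_2).$$
On the other hand, integrate by parts and use (12), (13) and Hölder's inequality:
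$$\varepsilon KI_0\le-\int_{Z_0}\chi'U^p\le\int_SU(g)^pd\sigma+pK\int_{Z_0}\chi U^{p-1}\theta^{1/p}w_s\le CK^p+pKI_0^{1/p'}I_1^{1/p}.$$
Thus $I_0\le C_\varepsilon(I_1+n^{p-1})$.

Now choose first $\eta$ and then $\gamma$ small. Since $\gamma^p/\gamma\to0$ as $\gamma\to0$, we can arrange that the last term of (16) is at most
$$\varepsilon nI_1+\frac{\varepsilon K}pI_2+n^p .$$
Therefore
$$\int_Z\mu H\le Cn^p.\tag{17}$$

*Step 5: conclusion.* Let
$$t_\varepsilon=\varepsilon+\Lambda_\varepsilon^{1/p}(\zeta_\varepsilon+\varepsilon)^{1/p'} .$$
At a point of $Z$ where $u>t_\varepsilon$, (10) gives $\tau(w)\ge\zeta_\varepsilon+\varepsilon$. By (12) and (14), we then have $\mu H\ge\varepsilon^pe^{\varepsilon K}|x|^p$. Take $r=n^{-2}$. Since $|x|^{p-n}\ge r^{p-n}$ in $B_r$, it follows from (17) that
$$\frac{|\{u>t_\varepsilon\}\cap B_r|}{|B_r|}\le C\varepsilon^{-p}n^{3p+1}e^{-\varepsilon\gamma n}\le\frac12$$
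for large $n$.

The conditions on $n$ do not depend on the pair, so the same estimate holds for every translate of $u$. Proposition 2 gives
$$\lambda(\{u>t_\varepsilon\})\ge(bn/p)^p,\qquad b=n\log2.$$
By (ii) and (iii), the function $b(u(x/b)-t_\varepsilon)^+$ belongs to a normalized pair, so it is bounded by $M$. Consequently,
$$M_n\le t_\varepsilon+\frac M{n\log2}$$
for large $n$. Finally, $t_\varepsilon\to(p')^{-1/p'}$ as $\varepsilon\to0$. △

*Proof of Theorem 1.* We return to arbitrary $p>1$ and $n\ge1$. Let $f\ge0$ be continuous on $[0,+\infty[$ with compact support, and set $f(t)=f(0)$ for $t<0$. The functional $J$ is coercive and weakly lower semicontinuous on $W_0^{1,p}(\Omega)$. So it has a global minimum $u$, which solves $(P_f)$. Since $f$ is bounded and non-negative, so is $u$, and $u\in C^1(\overline\Omega)$ by [10]. After extending $u$ by zero, $(u,f)$ is a minimal pair. If $f(0)>0$, then $u\ne0$.

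By (iii), any minimal pair with $u\ne0$ can be rescaled so that $\lambda(\{u>0\})=(n/p)^p$ and $\int_0^\infty f=n$. In particular $M_n>0$, and we may define
$$c_{n,p}=p^{p+1}M_n^{-p}n^{1-p}.$$
The same rescaling, together with $\lambda(\Omega)\le\lambda(\{u>0\})$, shows that the global minimum satisfies
$$c_{n,p}\,\lambda(\Omega)\,(\max u)^p\le p\int_0^\infty f.\tag{18}$$

Now suppose that $f$ is given on $[0,\rho]$ and satisfies (3). Extend it to a continuous non-negative function with compact support such that
$$p\int_0^\infty f<c_{n,p}\lambda(\Omega)\rho^p.$$
By (18), the global minimum satisfies $\max u<\rho$. It is the required solution.

To prove the last assertion, take $\Omega=B_1$, $\rho=1$ and $f\equiv a_0:=n(p')^{p-1}$. The only solution is $1-|x|^{p'}$, which reaches the value $1$. By (7),
$$pF(1)=pa_0\le\kappa_pn^{1-p}\lambda(B_1).\tag{19}$$
So no constant larger than $\kappa_pn^{1-p}$ is admissible, and in particular $c_{n,p}\le\kappa_pn^{1-p}$. This bound and Theorem 2 give (1) and (2). △

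REMARK 1. – We have not determined the best constant for a fixed $n$, nor whether (2) holds for $1<p<2$. The essential use of $p\ge2$ is the inequality $|Dw|^{p-2}w_s^2\ge w_s^p$ in Step 3.

We turn to the applications, beginning with the nonresonance problem.

**THEOREM 3.** – *Let $f:\mathbf R\to\mathbf R$ be continuous, and suppose that*
$$\max\Big\{\liminf_{t\to-\infty}\frac{pF(t)}{|t|^p},\ \liminf_{t\to+\infty}\frac{pF(t)}{t^p}\Big\}<c_{n,p}\,\lambda(\Omega).$$
*Then, for every $h\in L^\infty(\Omega)$, the equation $-\Delta_pu=f(u)+h$ has a solution in $W_0^{1,p}(\Omega)\cap L^\infty(\Omega)$.*

*For $\Omega=B_1$, this statement becomes false if $c_{n,p}$ is replaced by any number larger than $\kappa_pn^{1-p}$.*

PROOF. Put $f_1=f+\|h\|_\infty$. If $f_1(t_0)\le0$ for some $t_0\ge0$, the constant $t_0$ is a supersolution. Otherwise, $f_1>0$ on $[0,+\infty[$. Since $p>1$, its potential satisfies (3) for some large $\rho$. Theorem 1 then gives a bounded non-negative solution of $(P_{f_1})$, which is a supersolution of our equation.

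The same argument, applied to $t\mapsto-f(-t)$, gives a bounded non-positive subsolution. The sub- and supersolution theorem (see [3]) provides a solution in $W_0^{1,p}(\Omega)$ between these two functions.

For the second part, let $\tilde c>\kappa_pn^{1-p}$. By (19), there is $A>1$ such that $a=a_0A^{p-1}$ satisfies $pa<\tilde c\,\lambda(B_1)$. Choose $0<r<\varrho<1$ with $A(\varrho^{p'}-r^{p'})\ge1$. Let $v\in W_0^{1,p}(B_1)$ solve $-\Delta_pv=a\mathbf 1_{B_r}$. It is continuous and positive, so there is $q\ge2$ with $qv\ge1$ on $B_\varrho$.

Define $f=0$ on $]-\infty,0]$ and
$$f=aq^{(k+1)(p-1)}\quad\text{on }\big[q^k,\,q^{k+1}-\tfrac12\big]\qquad(k=0,1,\dots),$$
with affine interpolation elsewhere. This function is continuous and non-decreasing, and $f(t)=O(t^{p-1})$ at $+\infty$. Also,
$$F(q^k)\le aq^{kp}+aq^{(k+1)(p-1)}.$$
Hence both lower limits in the statement are at most $pa$.

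Suppose that $u\in W_0^{1,p}(B_1)$ solves the equation with $h\equiv a$. By weak comparison, $u\ge A(1-|x|^{p'})$, so $u\ge1$ on $B_r$.

Assume that $u\ge q^k$ on $B_r$. Comparison in $B_1$ gives $u\ge q^{k+1}v$, and so $u\ge q^k$ on $B_\varrho$. Comparison in $B_\varrho$ now gives
$$u\ge q^{k+1}A(\varrho^{p'}-|x|^{p'}),$$
and so $u\ge q^{k+1}$ on $B_r$. By induction, $u=+\infty$ a.e. on $B_r$, which is absurd. △

REMARK 2. – Let $n\ge2$. On the shells $\{1<|x|<1+\eta\}$, the constants of [6], [4] and [1] stay bounded as $\eta\to0$, whereas the constant of Theorem 3 tends to $+\infty$. On the unit ball, with $p=2$, they equal $\pi^2/4$, whereas ours is at least $(4+o(1))n$. For domains close to a slab, the earlier constants can be the better ones.

Next comes the counterpart of Theorem A.

**COROLLARY 1.** – *Let $f:[0,\rho]\to[0,+\infty[$ be continuous and satisfy $(a_1)$ and (3). Then $(P_f)$ has a solution with $0<u<\rho$ in $\Omega$ and*
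$$\int_\Omega|\nabla u|^pdx<pF(\rho)|\Omega|<c_{n,p}\,\lambda(\Omega)\rho^p|\Omega| .$$

PROOF. Take a non-zero $v\ge0$ in $C_c^\infty(\Omega)$. By $(a_1)$, $J(tv)<0$ for small $t>0$. So the solution given by Theorem 1 has negative energy. This gives the integral estimate and shows that $u\ne0$. Positivity follows from the strong maximum principle [15]. △

REMARK 3. – The function $f+a$ built in the proof of Theorem 3 is subcritical and satisfies $(a_1)$ and $(a_2)$. Therefore, as soon as $n^{p-1}>\kappa_p$, conditions $(a_3)$ and $(a_4)$ cannot simply be deleted from Theorem A.

Omari and Zanolin [12] obtained infinitely many solutions when $F(t)/t^p$ oscillates between $0$ and $+\infty$. For $f\ge0$, it is enough that it oscillate across two fixed multiples of $\lambda(\Omega)$.

**THEOREM 4.** – *Let $f:[0,+\infty[\to[0,+\infty[$ be continuous, with*
$$\liminf_{t\to+\infty}\frac{pF(t)}{t^p}<c_{n,p}\,\lambda(\Omega),\qquad\limsup_{t\to+\infty}\frac{pF(t)}{t^p}>\frac{p^p}{(p-1)^{p-1}}\,\lambda(\Omega).$$
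*Then $(P_f)$ has a sequence of positive solutions $u_k\in C^1(\overline\Omega)$ with $J(u_k)\to-\infty$ and $\max u_k\to+\infty$.*

PROOF. Fix a number $\nu$ strictly between the two sides of the second inequality. Maz'ya's capacitary inequality ([11], Section 2.3) states that
$$\int_0^\infty\operatorname{cap}_p(\{|\phi|\ge t\},\Omega)\,d(t^p)\le\frac{p^p}{(p-1)^{p-1}}\int_\Omega|\nabla\phi|^pdx$$
for $\phi\in C_c^\infty(\Omega)$. Apply it to a function whose Rayleigh quotient is close to $\lambda(\Omega)$. We find a compact set $A\subset\Omega$ and $v\in W_0^{1,p}(\Omega)$ such that
$$0\le v\le1,\qquad v=1\text{ on }A,\qquad\int_\Omega|\nabla v|^pdx<\nu|A|.$$
Hence $J(tv)\le(\nu t^p/p-F(t))|A|$, and the right-hand side is unbounded below for $t>0$.

Now apply Theorem 1 along a sequence $\rho_k\to+\infty$ satisfying (3). The minimizing property of the solutions $u_k$ gives $J(u_k)\to-\infty$. Since $J(u_k)\ge-F(\max u_k)|\Omega|$, we also get $\max u_k\to+\infty$. For large $k$, $u_k$ is positive by [15]. △

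Our last application concerns the torsion function $u_\Omega$, that is, the solution of $(P_f)$ for $f\equiv1$. Put
$$T_{n,p}=\sup_{\Omega\subset\mathbf R^n}\lambda(\Omega)(\max u_\Omega)^{p-1}.$$
This quantity is finite by a result of van den Berg and Bucur [2]. Using the heat semigroup with exponential weights, Vogt [16] proved that $T_{n,2}=n/8+O(\sqrt n)$. The simplest case of Theorem 1 extends the leading term of his result to all $p\ge2$.

**COROLLARY 2.** – *For every $p>1$, $T_{n,p}$ is of exact order $n^{p-1}$. If $p\ge2$, then*
$$\lim_{n\to\infty}\frac{T_{n,p}}{n^{p-1}}=\frac{(p-1)^{p-1}}{p^{2p-1}} .$$

PROOF. By Theorem 1 and uniqueness, (3) fails for $f\equiv1$ and $\rho=\max u_\Omega$. Thus $T_{n,p}\le p/c_{n,p}$. The unit ball and (7) give $T_{n,p}\ge pn^{p-1}/\kappa_p$. Both assertions now follow from (1) and (2). △

&nbsp;
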